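\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Ad}{\mathfrak A_1}
\newcommand{\M}{\mathfrak M}
\newcommand{\Mt}{\widetilde{\mathfrak M}}
\newcommand{\Tb}{\overline\Theta}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{A Geometric Criterion for Null Controllability of Heat Equations with Bounded Delay Operators and Exponential Memory}
\author{Claude}
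\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation with a delay term, given by a bounded and possibly nonlocal operator on $L^2$, and a memory kernel that is an exponential polynomial in time with bounded space-dependent coefficients. The control acts on an open moving region that is never empty. We give an explicit geometric condition under which the system can be driven to rest. It involves only the region, the length of the delay and the support of the delay operator. The control also cancels a prescribed terminal memory functional, whose scalar $L^2$ kernel is assumed nondegenerate and bounded near the final time. In dimension at least two the condition is also necessary, if controllability is required for all such kernels and all operators with a prescribed support, and is required to survive small changes of the region and the support. For a slab of width $W$ crossing the domain at speed $c$, a delay $h$, and the class of operators of reach $\rho$ (at most the width of the domain), the threshold is $W=ch+\rho$ in every dimension. These results replace a conditional theorem of Jha and George by an unconditional one.
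\end{abstract}

\section{Introduction}

The heat equation is null controllable in any time from any nonempty open set \cite{FI}. Memory terms generally destroy this property when the control region is fixed; see \cite{GI,HP}, and \cite{SV} for kernels that depend on the space variable. One remedy is to move the region. Chaves-Silva, Rosier and Zuazua \cite{CRZ} proved Carleman estimates for regions that sweep and separate the domain. Chaves-Silva, Zhang and Zuazua \cite{CZZ} used them to cancel both the state and the accumulated memory. For analytic kernels, Wang, Zhang and Zuazua \cite{WZZ} found a sharp condition for observability of the state alone. For sums of exponentials, a covering condition is put forward in \cite{JG2}. None of these works has a delay. Retarded parabolic equations are treated in \cite{ABDM}, with a fixed region and a decay condition on the delay coefficient.

We consider both effects together. Let $\Theta\subset\R^n$ be a bounded connected open set with smooth boundary. Let $0<h<T$, $Y=L^2(\Theta)$, $Q=(0,T)\times\Theta$ and $\Xi=(0,T)\times\partial\Theta$. The system is
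\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
&y_t-\Delta y-\Ad y(t-h)-\int_0^t\M(t-s,x)y(s)\,ds=u\chi_{\varpi(t)}&&\text{in }Q,\\
&y=0&&\text{on }\Xi,\\
&y(0)=y_0,\qquad y=\phi\ \text{ on }(-h,0),
\end{aligned}
\right.
\end{equation}
where $\Ad\in\mathcal L(Y)$, $y_0\in Y$ and $\phi\in L^2(-h,0;Y)$. The following notion is due to Jha and George \cite{JG}. We use it with scalar terminal kernels $\Mt$.

\begin{definition}\label{def:control}
System \eqref{eq:state} is \emph{delay and memory-type null controllable} if for all $(y_0,\phi)$ some $u\in L^2(Q)$ gives
\begin{equation}\label{eq:target}
y(T)=0,\qquad \Ad y=0\ \text{ a.e. on }(T-h,T),\qquad \int_0^T\Mt(T-s)y(s)\,ds=0 .
\end{equation}
\end{definition}

The main theorem of \cite{JG} (Theorem 3.15 there) asserts this property for bounded $\Ad$ and finite sums of exponentials $\M$, in the geometry of \cite{CRZ}. It is conditional on a delay-compatible Carleman weight and on three unproved properties of the adjoint system: a short-time energy bound, unique continuation, and compactness of the terminal data. The last two cannot hold together (Remark~\ref{rem:JG}). Nor can the extra hypotheses simply be deleted, because the conclusion is then false (Remark~\ref{rem:false}). A new geometric condition is therefore needed, and it has to involve the delay.

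\medskip
\noindent\textbf{Main contributions.}
Throughout, the control region is open and never empty, and the kernels satisfy Assumption~\ref{ass:kernels}. That assumption admits every $\M$ of \cite[Section 3]{JG}, as well as polynomial factors and coefficients in $L^\infty(\Theta)$. It puts two restrictions on $\Mt$, neither of which can be dropped.

\medskip
\noindent\textit{(i)} We introduce a geometric condition (G) on the control region and on a closed set $R\subset\Tb\times\Tb$ containing the support of $\Ad$. Starting from the final time, one builds a set of points where the state may be forced to vanish, using one rule for diffusion, one for delay and one for memory. Condition (G) says that the control region reaches every point of $\Tb$ before this set does.

\medskip
\noindent\textit{(ii)} Condition (G) implies delay and memory-type null controllability for every bounded $\Ad$ supported in $R$, and the state stays at rest after time $T$ (Theorem~\ref{thm:main}). No property of the adjoint system is assumed. The region need not be generated by a flow or separate the domain.

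\medskip
\noindent\textit{(iii)} For $n\ge2$, condition (G) is necessary and sufficient for controllability of the whole class of systems, with an arbitrarily small margin on the region and on $R$ (Theorem~\ref{thm:nec} and Corollary~\ref{cor:iff}). Necessity is not claimed for each individual operator.

\medskip
\noindent\textit{(iv)} For a travelling slab and the class of operators of reach $\rho$, the threshold width is $ch+\rho$. This holds in every dimension and for each fixed admissible pair of space-independent kernels (Corollary~\ref{cor:slab}).

\medskip
Several ingredients are borrowed. The duality argument follows \cite{CZZ,JG}. We use the Carleman estimate of \cite{FI}, and absorb the memory by the device of Bukhgeim and Klibanov \cite{BK}. The compactness--uniqueness scheme is classical \cite{BLR}; see \cite{Ol} for a recent version for null controllability. The idea of characterizing controllability of all systems with a given support by a forcing process comes from the finite-dimensional theory of strong structural controllability \cite{MY,MZC}.

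\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:dual} reduces the problem to an observability inequality, which Section~\ref{sec:suff} proves under (G). Section~\ref{sec:nec} treats necessity, Section~\ref{sec:app} gives applications, and Section~\ref{sec:concl} concludes.

\section{Duality and the Observability Problem}\label{sec:dual}

Let $A=-\Delta$ with $D(A)=H^2(\Theta)\cap H_0^1(\Theta)$. We write $\|\cdot\|$ for the norm of $Y$ and of its powers. The space $Y_{-2}$ is the completion of $Y$ for $\|f\|_{-2}=\|A^{-1}f\|$, and the embedding $Y\subset Y_{-2}$ is compact. Spaces are complexified when needed.

\begin{assumption}[Kernels]\label{ass:kernels}
Let $\mathcal E$ be the solution space of a scalar homogeneous linear ODE with constant real coefficients, with basis $b_1,\dots,b_J$. The memory kernel is
\[
\M(t,x)=\sum_{j=1}^J b_j(t)\alpha_j(x),\qquad \alpha_j\in L^\infty(\Theta).
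\]
The terminal kernel $\Mt\in L^2(0,T)$ is bounded near $T$ and nondegenerate: either $\Mt\in\mathcal E$, or there is no nonempty open interval on which $\Mt$ agrees a.e. with an element of $\mathcal E$.
\end{assumption}

For example, every $\Mt\in L^2(0,T)$ that is analytic on $(0,T]$ is allowed.

Write $\bb=(b_1,\dots,b_J)$ as a row and $\alpha$ as a column. Then $\bb(t)=\bb(0)e^{tD}$ for a constant matrix $D$. On $\mathcal X=Y\times Y^J$ define
\[
\mathcal A(v,Z)=\big(\Delta v+\bb(0)Z,\ DZ+\alpha v\big),\qquad D(\mathcal A)=D(A)\times Y^J .
\]
This is a bounded perturbation of a nonpositive self-adjoint operator. Hence $e^{t\mathcal A}$ is holomorphic for $\re t>0$, with $\|e^{t\mathcal A}\|\le e^{C|t|}$.

Put $m(t)=\Mt(T-t)$. For $w_T,z\in Y$, $q_T\in Y^J$ and $\psi\in L^2(T,T+h;Y)$, the adjoint system is
\begin{equation}\label{eq:adj}
\left\{
\begin{aligned}
&-w_t-\Delta w=\Ad^*w(t+h)+\bb(0)q+m(t)z&&\text{in }Q,\\
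&-q_t=Dq+\alpha w&&\text{in }Q,\\
&w|_\Xi=0,\quad (w,q)(T)=(w_T,q_T),\quad w=\psi\text{ on }(T,T+h).
\end{aligned}
\right.
\end{equation}
By the method of steps, \eqref{eq:state} and \eqref{eq:adj} have unique solutions, with $y,w\in C([0,T];Y)\cap L^2(0,T;H_0^1(\Theta))$. For all $t,t_0\in[0,T]$,
\begin{equation}\label{eq:var}
\bb(0)q(t)=\bb(t_0-t)q(t_0)+\mathcal V_{t_0}w(t),\qquad
\mathcal V_{t_0}w(t):=\int_t^{t_0}\M(s-t)w(s)\,ds .
\end{equation}

\begin{proposition}\label{prop:dual}
Let $K$ be a measurable subset of $\{(t,x):0<t<T,\ x\in\varpi(t)\}$. Suppose that all solutions of \eqref{eq:adj} satisfy
\begin{equation}\label{eq:obs}
\|w(0)\|+\|\Ad^*w\|_{L^2(0,h;Y)}\le C\|w\|_{L^2(K)} .
\end{equation}
Then for all $(y_0,\phi)$ there is a control $u$ vanishing outside $K$, with
\begin{equation}\label{eq:cost}
\|u\|_{L^2(Q)}\le C\big(\|y_0\|+\|\phi\|_{L^2(-h,0;Y)}\big),
\end{equation}
such that \eqref{eq:target} holds. Moreover, the solution continued with $u=0$ vanishes for all $t\ge T$.
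\end{proposition}

\begin{proof}
Integrate $\frac{d}{dt}\langle y,w\rangle$ and use \eqref{eq:var} with $t_0=T$. The two Volterra terms cancel by Fubini's theorem, and we obtain
\begin{multline*}
\langle y(T),w_T\rangle+\int_{T-h}^T\langle\Ad y(t),\psi(t+h)\rangle\,dt+\int_0^T\langle y(t),\bb(T-t)q_T+m(t)z\rangle\,dt\\
=\langle y_0,w(0)\rangle+\int_0^h\langle\phi(t-h),\Ad^*w(t)\rangle\,dt+\iint_Q u\chi_{\varpi(t)}w .
\end{multline*}
By \eqref{eq:obs}, the first two terms on the right define a bounded linear functional of $w|_K$. The Riesz theorem gives $u\in L^2(K)$, satisfying \eqref{eq:cost}, for which the right side always vanishes. Varying $(w_T,\psi,z)$ gives \eqref{eq:target}. Varying $q_T$ gives $\int_0^Tb(T-s)y(s)\,ds=0$ for all $b\in\mathcal E$. Since $\mathcal E$ is translation invariant, $\int_0^T\M(t-s)y(s)\,ds=0$ for all $t$. So the extension of $y$ by zero solves the uncontrolled equation for $t>T$.
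\end{proof}

\begin{remark}\label{rem:kernel}
Neither restriction on $\Mt$ can be dropped, even for $\Ad=0$ and $\M=0$.

First let $m(t)=t^{-1/4}$. By maximal regularity, any control contributes an element of $D(A)$ to $\int_0^Tmy\,dt$. But $\int_0^Tt^{-1/4}e^{-tA}y_0\,dt$ lies in $D(A)$ only if $y_0\in D(A^{1/4})$. So no region works.

Next let $m=\chi_{(0,\tau)}$, and suppose some ball is not controlled before time $2\tau$. If $\int_0^\tau y\,dt=0$, integrating the equation gives $y_0=y(\tau)$ on that ball. This forces $y_0$ to be smooth there.
\end{remark}

\begin{remark}\label{rem:JG}
Let $w_T^k$ run through an orthonormal basis of eigenfunctions of $A$, and let the other data be zero. Duhamel's formula and Gronwall's lemma give $w^k\to0$ in $L^2(Q)$, while $\|w_T^k\|=1$. The unique continuation and terminal compactness hypotheses of \cite{JG} (Assumptions 3.11 and 3.12 there) would give $\|w_T^k\|\to0$ along a subsequence. They are therefore incompatible. The proof below never estimates $w_T$.
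\end{remark}

\section{Null Controllability under a Geometric Condition}\label{sec:suff}

\subsection{The geometric condition}

We regard $\varpi(t)$ as a subset of $\Tb$, and all topological notions in space are relative to $\Tb$.

\begin{assumption}[Control region]\label{ass:region}
The set $\mathcal O=\{(t,x):0<t<T,\ x\in\varpi(t)\}$ is open in $\R\times\Tb$, and $\varpi(t)\neq\emptyset$ for $0<t<T$.
\end{assumption}

We give $\Tb$ its path distance, so that the open balls $B(x,r)$ are connected. Products carry the maximum distance. For $E\subset\R\times\Tb$, let $E(t)$ be its slice at time $t$. Set
\[
F=(\R\times\Tb)\setminus\mathcal O,\qquad d(t,x)=\operatorname{dist}((t,x),F),\qquad F_\eps=\{d<\eps\}.
\]
Note that $F$ contains all points with $t\le0$ or $t\ge T$.

The \emph{support} of $\Ad$ is the closed subset of $\Tb\times\Tb$ defined as follows: $(x,x')\notin\supp\Ad$ if $\chi_{V'}\Ad\chi_V=0$ for some neighborhoods $V$ of $x$ and $V'$ of $x'$. Thus $x$ is the input point and $x'$ the output point. Multiplication operators are supported in the diagonal. For Borel sets $V,V'$,
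\begin{equation}\label{eq:supp}
(V\times V')\cap\supp\Ad=\emptyset\quad\Longrightarrow\quad\chi_V\Ad^*\chi_{V'}=0 .
\end{equation}
For compact sets this follows by cutting them into finitely many small pieces. The general case follows by inner regularity of Lebesgue measure.

Fix a closed set $R\subset\Tb\times\Tb$, and let $R_\eps$ be its open $\eps$-neighborhood.

\begin{definition}[Forced set and condition (G)]\label{def:G}
The \emph{forced set} $S_\eps$ is the smallest set $S\subset F_\eps$ that contains $[T,\infty)\times\Tb$ and obeys the following rules.
\begin{itemize}
\item[(R1)] \emph{Diffusion.} If $(t,x)\in S$ and $x'$ is in the same connected component of $F_\eps(t)$ as $x$, then $(t,x')\in S$.
\item[(R2)] \emph{Delay.} If $(t+h,x')\in S$, $(x,x')\in R_\eps$ and $(t,x)\in F_\eps$, then $(t,x)\in S$.
\item[(R3)] \emph{Memory.} If $[t_1,t_2]\times\{x\}\subset F_\eps$ and both endpoints are in $S$, then the whole segment is in $S$.
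\end{itemize}
\emph{Condition \textup{(G)}} holds if, for some $\eps>0$, no point $(t,x)\in S_\eps$ satisfies $(-\infty,t]\times\{x\}\subset F_\eps$.
\end{definition}

The sets $F_\eps$ and $S_\eps$ increase with $\eps$, so the property persists when $\eps$ is decreased. To verify it, one only has to exhibit some set $S$ that contains $[T,\infty)\times\Tb$, obeys the rules and has no such point.

In the rest of this section we suppose that Assumptions~\ref{ass:kernels} and~\ref{ass:region} and condition (G) hold. We fix a corresponding $\eps<h$, put $\delta=\eps/10$, and define
\begin{align*}
G&=\big\{(t,x)\in F_{5\delta}:\ (s,x)\notin S_\eps\text{ whenever }|s-t|<\delta\big\},\\
P&=\{(t,x)\in G:\ t\ge\delta\}\cup\{d\ge5\delta\}.
\end{align*}
The adjoint state will be estimated on $P$.

\begin{lemma}\label{lem:geom}
The following hold.
\begin{itemize}
\item[(a)] $G\supset(-\infty,2\delta]\times\Tb$, and $P$ is a compact subset of $[\delta,T-\delta]\times\Tb$.
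\item[(b)] $G(t)$ is a union of connected components of $F_{5\delta}(t)$. In particular it is open.
\item[(c)] If $(t,x)\in G$, $t+h\ge\delta$ and $(x,x')\in R_\eps$, then $(t+h,x')\in P$.
\item[(d)] For $(t_0,x_0)\in G\cap P$ there are a compact interval $\sigma\ni t_0$, a nonempty open interval $\sigma'\subset\sigma$ and a ball $B$ centered at $x_0$ such that $\sigma\times\overline B\subset G\cap P$ and $d>\delta$ on $\sigma'\times B$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) All points with $t<\eps$ lie in $F_\eps$, so by (G) none lies in $S_\eps$. Since $d(t,x)\le\max(t,0)$, the first inclusion follows. The bounds on $t$ in $P$ follow from the definitions and from $[T,\infty)\times\Tb\subset S_\eps$.

To see that $P$ is closed, let $(t_k,x_k)\in G$ tend to $(t,x)\in F_{5\delta}$. Suppose $(s,x)\in S_\eps$ with $|s-t|<\delta$. For large $k$ we have $|s-t_k|<\delta$, and $(s,x_k)\in S_\eps$ by (R1). This is impossible, so $(t,x)\in G$.

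(b) If $|s-t|<\delta$, a component of $F_{5\delta}(t)$ is a connected subset of $F_\eps(s)$. By (R1) it is either contained in $S_\eps(s)$ or disjoint from it.

(c) We may assume $d(t+h,x')<5\delta$. If $(s+h,x')\in S_\eps$ with $|s-t|<\delta$, then $(s,x)\in F_\eps$, so $(s,x)\in S_\eps$ by (R2). This contradicts $(t,x)\in G$.

(d) Let $\Sigma$ be the component of $\{s:d(s,x_0)<\eps\}$ containing $t_0$. Let $\Sigma^-$ and $\Sigma^+$ be its parts to the left and right of $t_0$. Call $s$ forced if $(s,x_0)\in S_\eps$. If $\Sigma^+$ has no forced time, it is bounded by $T$. If it has one, then $\Sigma^-$ has none by (R3), and $\Sigma^-$ is bounded by (G). So one of the two parts is bounded and has no forced time.

At the outer endpoint of that part, $d(\cdot,x_0)=\eps$. Hence the part contains a time $t_1\ne t_0$ such that $d(t_1,x_0)>4\delta$, while $d(\cdot,x_0)<5\delta$ on the closed interval $\sigma$ between $t_0$ and $t_1$. In particular $t_1>4\delta$. For $s\in\sigma$, the interval $(s-\delta,s+\delta)$ lies in the union of that part and $(t_0-\delta,t_0+\delta)$. Thus $\sigma\times\{x_0\}\subset G\cap P$. Now take $\sigma'$ near $t_1$ and $B$ small, and use (b).
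\end{proof}

The function $t\mapsto\max_xd(t,x)$ is continuous and positive on $[\delta,T-\delta]$. Fix $\eta\in(0,\delta]$ smaller than its minimum, and put
\[
K=\{d\ge\eta\}\subset\mathcal O .
\]
The number $\eta$ depends only on the geometry. From now on $\supp\Ad\subset R_\eta$. By \eqref{eq:supp} and Lemma~\ref{lem:geom}(c),
\begin{equation}\label{eq:closed}
\chi_{G(t)}\Ad^*=\chi_{G(t)}\Ad^*\chi_{P(t+h)}\qquad\text{for }t\ge\delta-h .
\end{equation}

\subsection{Carleman estimate on a short time interval}

Let $I=(t_0-\tau,t_0+\tau)$ and $I'=(t_0-\tau/2,t_0+\tau/2)$. Let $\omega\subset\Theta$ be open and nonempty. We use the following consequence of the Carleman estimate in \cite[Chapter I]{FI}. There are a positive function $\beta\in C(\Tb)$ and constants $C,s_0$ such that, for $s\ge s_0$,
\begin{equation}\label{eq:carl}
s^3\iint_{I\times\Theta}W_s|p|^2\le C\iint_{I\times\Theta}W_s|p_t+\Delta p|^2+C_s\iint_{I\times\omega}|p|^2,
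\end{equation}
where
\[
W_s(t,x)=\exp\Big(-\frac{2s\beta(x)}{\tau^2-(t-t_0)^2}\Big).
\]
It holds for every solution $p$ of the backward Dirichlet heat equation with $L^2$ source and $L^2$ terminal value.

\begin{lemma}[Local estimate]\label{lem:local}
Let $f\in L^2(I;Y)$, and let $U=(v,Z)\in C(\overline I;\mathcal X)$ be a mild solution of $-U'=\mathcal AU+(f,0)$. Then
\[
\|v\|_{L^2(I'\times\Theta)}\le C\big(\|v\|_{L^2(I\times\omega)}+\|Z(t_0)\|_{-2}+\|f\|_{L^2(I;Y_{-2})}\big).
\]
\end{lemma}

\begin{proof}
As in \eqref{eq:var}, we have $-v_t-\Delta v=f_1+\mathcal V_{t_0}v$ with $f_1=f+\bb(t_0-t)Z(t_0)$. Let $v_1$ solve the Dirichlet problem $-\partial_tv_1-\Delta v_1=f_1$, $v_1(t_0+\tau)=0$. Expansion in eigenfunctions and Young's inequality give
\begin{equation}\label{eq:maxreg}
\|v_1\|_{L^2(I;Y)}\le\|f_1\|_{L^2(I;Y_{-2})}.
\end{equation}
The function $p=v-v_1$ satisfies $-p_t-\Delta p=\mathcal V_{t_0}p+\mathcal V_{t_0}v_1$.

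For each $x$, the weight $W_s(t,x)$ decreases as $|t-t_0|$ increases. By the Cauchy--Schwarz inequality,
\[
W_s(t,x)|\mathcal V_{t_0}p(t,x)|^2\le C\int_IW_s(r,x)|p(r,x)|^2\,dr,
\]
with $C$ independent of $s$. For a fixed large $s$, this term is absorbed by the left side of \eqref{eq:carl}. Since $W_s\le1$, and $W_s$ has a positive lower bound on $I'\times\Theta$, we get
\[
\|p\|_{L^2(I'\times\Theta)}\le C\big(\|v\|_{L^2(I\times\omega)}+\|v_1\|_{L^2(I;Y)}\big).
\]
Together with \eqref{eq:maxreg}, this proves the lemma.
\end{proof}

\begin{lemma}[Uniqueness with zero initial memory]\label{lem:ucp}
Let $\xi\in Y$. If the first component of $U(t)=e^{t\mathcal A}(\xi,0)$ vanishes on $(0,\infty)\times\omega$, then $\xi=0$.
\end{lemma}

\begin{proof}
Let $V=(v,Z)$ solve $V'=\mathcal AV$ on $[t_0-1,t_0+1]$, with $v=0$ on $\omega$. Lemma~\ref{lem:local} with time reversed, and the ODE for $Z$, bound the $L^2(t_0-\frac12,t_0+\frac12;\mathcal X)$ norm of $V$ by $C\|Z(t_0)\|$. Write $V(t_0)=e^{(t_0-s)\mathcal A}V(s)$ for $s\in(t_0-\frac12,t_0-\frac14)$. Since the semigroup is analytic,
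\begin{equation}\label{eq:slave}
\|V(t_0)\|+\|V'(t_0)\|\le C\|Z(t_0)\| .
\end{equation}

Apply this at $t_0=2$ to each derivative of $U$. It gives $\|U^{(j+1)}(2)\|\le C\|U^{(j)}(2)\|$ for all $j\ge0$. So the Taylor series of $U$ at $2$ defines an entire function. It solves $V'=\mathcal AV$ on $\R$, because $\mathcal A$ is closed, and its first component vanishes on $\omega$. It equals $U$ on $(0,\infty)$ by analyticity and at $0$ by continuity. Now \eqref{eq:slave} at $t_0=0$ gives $\xi=0$.
\end{proof}

\subsection{Recovery of the memory variables}

\begin{lemma}\label{lem:rec}
Let $t_0\in[\delta,T-\delta]$, and let $\zeta\in C^\infty(\Tb)$ be supported in $G(t_0)$. There is a bounded linear map $\Lambda:L^2(P)\to Y^{J+1}$ such that all solutions of \eqref{eq:adj} satisfy
\[
\big\|\big(\zeta q(t_0),\zeta z\big)-\Lambda(w|_P)\big\|_{-2}\le C\|w\|_{L^2(K)},
\]
provided $\Mt\notin\mathcal E$.
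\end{lemma}

\begin{proof}
By a partition of unity we may assume $\supp\zeta\subset B$, with $\sigma,\sigma',B$ as in Lemma~\ref{lem:geom}(d). By \eqref{eq:adj} and \eqref{eq:var},
\begin{equation}\label{eq:rec}
\bb(t_0-t)\zeta q(t_0)+m(t)\zeta z=-\zeta(w_t+\Delta w)-\zeta\Ad^*w(t+h)-\zeta\mathcal V_{t_0}w(t).
\end{equation}
The functions $b_j(t_0-\cdot)$ are analytic and linearly independent, and they span the same space as the $b_j(T-\cdot)$. By nondegeneracy, these functions together with $m$ are linearly independent on $\sigma'$. Choose a biorthogonal family $\theta_1,\dots,\theta_{J+1}\in C_c^\infty(\sigma')$.

Multiply \eqref{eq:rec} by $\theta_i$ and integrate in time. The left side becomes the $i$th component of $(\zeta q(t_0),\zeta z)$. The first term on the right, paired with $\varphi\in D(A)$, becomes
\[
\int_{\sigma'}\big\langle w,\ \theta_i'\zeta\varphi-\theta_i\Delta(\zeta\varphi)\big\rangle\,dt .
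\]
Since $\sigma'\times B\subset K$, this is at most $C\|w\|_{L^2(K)}\|A\varphi\|$ in absolute value.

The other two terms depend only on $w|_P$, by \eqref{eq:closed} and the inclusion $\sigma\times B\subset G\cap P$. Their integrals against $\theta_i$ are bounded from $L^2(P)$ to $Y$, and they define $\Lambda$.
\end{proof}

\subsection{A quasi-analytic class in time}

The kernel $\Mt$ may be rough, so solutions of \eqref{eq:adj} need not be analytic in time. The following weaker property will be enough.

Let $\mathcal K$ be the set of scalar functions $\kappa\not\equiv0$ that are holomorphic for $\re t>0$ and satisfy $|\kappa(t)|\le Ce^{C|t|}$ there. Let $f$ be an $L^2$ function near $t_0$ with values in a separable Hilbert space. For $a>t_0$ close to $t_0$, put
\[
(\kappa\star f)(t)=\int_t^a\kappa(s-t)f(s)\,ds .
\]
Changing $a$ adds a function that is analytic near $t_0$. We say that $f$ is \emph{tame at $t_0$} if $\kappa\star f$ is analytic near $t_0$ for some $\kappa\in\mathcal K$.

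\begin{lemma}\label{lem:tame}
\textup{(a)} The functions tame at $t_0$ form a vector space that contains the analytic functions. Tameness is preserved by bounded linear maps and by $f\mapsto e^{\cdot\mathcal A}\star f$. If $\kappa\in\mathcal K$ and $\kappa\star f$ is tame at $t_0$, so is $f$.

\textup{(b)} If $f$ is tame at $t_0$ and vanishes on a one-sided neighborhood of $t_0$, then it vanishes on a neighborhood of $t_0$.
\end{lemma}

\begin{proof}
(a) If $f$ is analytic near $t_0$, take $a$ in its disc of convergence. The formula
\[
(\kappa\star f)(t)=(a-t)\int_0^1\kappa(\theta(a-t))\,f(t+\theta(a-t))\,d\theta
\]
shows that $\kappa\star f$ is analytic near $t_0$. The same holds for the kernel $e^{t\mathcal A}$.

The class $\mathcal K$ is closed under the convolution $(\kappa_1*\kappa_2)(t)=t\int_0^1\kappa_1(\theta t)\kappa_2((1-\theta)t)\,d\theta$; the result is nonzero because Laplace transforms multiply. Moreover $\kappa_1\star(\kappa_2\star f)=(\kappa_1*\kappa_2)\star f$, and scalar kernels commute with each other and with $e^{\cdot\mathcal A}$. All the assertions follow.

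(b) Let $t_0=0$. Shrinking $a$ and choosing $r<a/2$ small, we may assume that $\Phi=\kappa\star f$ is holomorphic for $|t|<2r$, and that $f$ vanishes on $(0,a)$ or on $(-2r,0)$. Pairing with a fixed vector does not change $r$, so we may also assume that $f$ is scalar.

Suppose $f=0$ on $(0,a)$. Then $\Phi=0$ on $(0,a)$, hence on $(-2r,0)$. As $\kappa$ vanishes on no interval, Titchmarsh's convolution theorem gives $f=0$ on $(-2r,0)$.

Suppose now that $f=0$ on $(-2r,0)$, and extend $f$ by zero to the left. For $t<0$ we have $\Phi(t)=\int_0^a\kappa(s-t)f(s)\,ds$. This is holomorphic and of exponential growth for $\re t<0$. So both $\kappa(s)$ and $\Phi(r-s)$ are holomorphic and of exponential growth on the sector $|\arg s|\le\pi/4$. By rotating the path of integration, their Laplace transforms $\widehat\kappa$ and $\Psi$ extend to bounded holomorphic functions on
\[
\Sigma_0=\{\lambda:|\arg(\lambda-\lambda_0)|<3\pi/4\}
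\]
for some $\lambda_0>0$. Let $E(\lambda)=\int_0^ae^{\lambda s}f(s)\,ds$. For large real $\lambda$, Fubini's theorem gives
\[
\widehat\kappa(\lambda)E(\lambda)=\int_{-\infty}^ae^{\lambda t}\Phi(t)\,dt=\int_r^ae^{\lambda t}\Phi(t)\,dt+e^{\lambda r}\Psi(\lambda).
\]
The two outer expressions then agree on $\Sigma_0$. Hence
\begin{equation}\label{eq:decay}
|\widehat\kappa(\lambda)E(\lambda)|\le Ce^{r\re\lambda}\qquad\text{for }\lambda\in\Sigma_0,\ \re\lambda\le\lambda_0 .
\end{equation}

We use the Ahlfors--Heins theorem \cite{AH}, \cite[Chapter 7]{Boas}: if $H\not\equiv0$ is bounded and holomorphic in the right half-plane, then $s^{-1}\log|H(se^{i\theta})|$ has a finite limit as $s\to\infty$, for almost every $\theta\in(-\pi/2,\pi/2)$. Apply it to $H(\mu)=\widehat\kappa(\lambda_0+\mu^{3/2})$. We obtain a ray from $\lambda_0$, with direction in $(\pi/2,3\pi/4)$, on which $|\widehat\kappa(\lambda)|\ge\exp(-C|\lambda|^{2/3})$ for large $|\lambda|$.

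By \eqref{eq:decay}, $e^{-r\lambda/2}E(\lambda)$ is bounded on this ray. It is also bounded on the line $\re\lambda=\lambda_0$, and it is entire of exponential type. The ray cuts the half-plane $\re\lambda\le\lambda_0$ into two sectors of opening less than $\pi$. By the Phragm\'en--Lindel\"of principle, $e^{-r\lambda/2}E(\lambda)$ is bounded on that half-plane. The Paley--Wiener theorem gives $f=0$ on $(0,r/2)$.
\end{proof}

\subsection{Compactness--uniqueness}

\begin{proposition}\label{prop:P}
If $\Mt\notin\mathcal E$, all solutions of \eqref{eq:adj} satisfy $\|w\|_{L^2(P)}\le C\|w\|_{L^2(K)}$.
\end{proposition}

\begin{proof}
Otherwise there are solutions $(w^k,q^k,z^k)$ with $\|w^k\|_{L^2(P)}=1$ and $\|w^k\|_{L^2(K)}\to0$. We may assume that $w^k$ converges weakly in $L^2(P)$.

Call $(t_0,x_0)$ \emph{regular} if $w^k$ converges strongly in $L^2$ on a product neighborhood $I\times B$ of it, and the limit is tame at $t_0$ as an $L^2(B)$-valued function. We claim that every point of $P$ is regular.

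Points with $d>\eta$ are regular, with limit zero. Also $P(t)$ is empty for $t\ge T$. By downward induction in steps of length $h$, it suffices to treat a point $(t_0,x_0)\in P$ with $d(t_0,x_0)\le\eta$, assuming that all points of $P$ at time $t_0+h$ are regular.

\medskip
\noindent\textbf{Step 1: Localization.}
The set $\{x\in P(t_0):d(t_0,x)\le3\delta\}$ contains $x_0$ and is a compact subset of the open set $G(t_0)$. Choose $\zeta\in C^\infty(\Tb)$ supported in $G(t_0)$ and equal to $1$ near this set. Then $d(t_0,\cdot)>3\delta$ on $\supp\nabla\zeta$. By the choice of $\eta$, there is a nonempty open $\omega\subset\Theta$ such that, for small $\tau<\delta$ and $I=(t_0-\tau,t_0+\tau)$,
\[
I\times(\omega\cup\supp\nabla\zeta)\subset K .
\]
The pair $U^k=(v^k,Z^k)=(\zeta w^k,\zeta q^k)$ solves $-(U^k)'=\mathcal AU^k+(f^k,0)$ on $I$, where
\[
f^k=g^k+m\,\zeta z^k-[\Delta,\zeta]w^k,\qquad g^k=\zeta\Ad^*w^k(\cdot+h).
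\]

\medskip
\noindent\textbf{Step 2: Strong convergence.}
For $\varphi\in D(A)$ we have $\langle[\Delta,\zeta]w^k,\varphi\rangle=-\langle w^k,[\Delta,\zeta]\varphi\rangle$. Hence $[\Delta,\zeta]w^k\to0$ in $L^2(I;Y_{-2})$.

By Lemma~\ref{lem:rec} and the compactness of $Y\subset Y_{-2}$, the sequence $(Z^k(t_0),\zeta z^k)$ converges in $Y_{-2}^{J+1}$. Its limit $(Z_0,\xi)$ is the image under $\Lambda$ of the weak limit of $w^k$, so it belongs to $Y^{J+1}$.

By \eqref{eq:closed}, $\zeta\Ad^*=\zeta\Ad^*\chi_{P(t_0+h)}$. Split the compact set $P(t_0+h)$ into finitely many Borel pieces, each contained in a neighborhood given by the induction hypothesis. After decreasing $\tau$, we see that $g^k$ converges in $L^2(I;Y)$ to a function $g$ that is tame at $t_0$.

Lemma~\ref{lem:local}, applied to $U^k-U^l$, now shows that $v^k$ converges in $L^2(I';Y)$. The limit $v$ vanishes on $I'\times\omega$.

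\medskip
\noindent\textbf{Step 3: Tameness of the limit.}
Set $Z(t)=e^{(t_0-t)D}Z_0+\int_t^{t_0}e^{(s-t)D}\alpha v(s)\,ds$. Then $U=(v,Z)\in L^2(I';\mathcal X)$ solves $-U'=\mathcal AU+(g+m\xi,0)$, the first equation holding in $Y_{-2}$. Choose $a\in I'$ with $a>t_0$ and $v(a)\in Y$. By uniqueness for the heat equation in $Y_{-2}$, the function $U$ is a mild solution for $t<a$. Thus
\begin{equation}\label{eq:duh}
U(t)=e^{(a-t)\mathcal A}U(a)+\big(e^{\cdot\mathcal A}\star(g,0)\big)(t)+\big(e^{\cdot\mathcal A}\star(m\xi,0)\big)(t).
\end{equation}
The first two terms are tame at $t_0$. If $\xi=0$, so is $U$.

If $\xi\ne0$, Lemma~\ref{lem:ucp} gives $\varphi\in L^2(\omega)$ such that
\[
\kappa(t)=\big\langle e^{t\mathcal A}(\xi,0),(\varphi,0)\big\rangle
\]
is not identically zero. So $\kappa\in\mathcal K$. Pair \eqref{eq:duh} with $(\varphi,0)$. The left side vanishes, so $\kappa\star m$ is tame at $t_0$. By Lemma~\ref{lem:tame}(a), $m$ is tame at $t_0$, and then so is $U$.

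In both cases $(t_0,x_0)$ is regular, because $\zeta=1$ near $x_0$. This proves the claim.

\medskip
\noindent\textbf{Step 4: The limit vanishes.}
Since $P$ is compact, $w^k$ converges strongly in $L^2$ on a neighborhood of $P$. The limit $w$ satisfies $\|w\|_{L^2(P)}=1$ and vanishes on $P\cap K$.

Let $(t_0,x_0)\in G\cap P$, and take $\sigma,\sigma',B$ from Lemma~\ref{lem:geom}(d). A finite covering of $\overline B$ shows that $t\mapsto w(t)|_B$ is tame at every point of $\sigma$. It vanishes on $\sigma'$. By Lemma~\ref{lem:tame}(b), the largest open interval containing $\sigma'$ on which it vanishes has no endpoint in $\sigma$. So $w=0$ near $(t_0,x_0)$. Since $P\setminus G\subset K$, we get $w=0$ a.e. on $P$, a contradiction.
\end{proof}

\begin{corollary}[Observability inequality]\label{cor:obs}
If $\Mt\notin\mathcal E$, then \eqref{eq:obs} holds with $K=\{d\ge\eta\}$.
\end{corollary}

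\begin{proof}
Write $N=\|w\|_{L^2(K)}$, and recall that $G(t)=\Tb$ for $t\le2\delta$. Proposition~\ref{prop:P}, identity \eqref{eq:closed} and Lemma~\ref{lem:rec} with $\zeta=1$ give
\begin{equation}\label{eq:early}
\|w\|_{L^2(\delta,2\delta;Y)}+\|\Ad^*w\|_{L^2(\delta,h+2\delta;Y)}+\|q(2\delta)\|_{-2}+\|z\|_{-2}\le CN .
\end{equation}
Choose $t_1\in[\delta,2\delta]$ with $\|w(t_1)\|\le CN$. For $0\le t\le t_1$ put
\[
p(t)=\int_t^{t_1}e^{-(s-t)A}\big[\bb(2\delta-s)q(2\delta)+m(s)z\big]\,ds .
\]
As in \eqref{eq:maxreg}, $\|p\|_{L^2(0,t_1;Y)}\le CN$. Since $m$ is bounded near $0$,
\[
\sup_{\lambda>0}\ \lambda\int_0^{2\delta}e^{-\lambda s}\big(|\bb(2\delta-s)|+|m(s)|\big)\,ds<\infty .
\]
Expansion in eigenfunctions therefore gives $\|p(0)\|\le CN$.

By \eqref{eq:var} and Duhamel's formula,
\[
(w-p)(t)=e^{-(t_1-t)A}w(t_1)+\int_t^{t_1}e^{-(s-t)A}\big[\Ad^*w(s+h)+\mathcal V_{2\delta}w(s)\big]\,ds .
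\]
Hence $\|(w-p)(t)\|\le CN+C\int_t^{t_1}\|(w-p)(s)\|\,ds$. Gronwall's lemma gives $\|(w-p)(t)\|\le CN$ on $[0,t_1]$. So $\|w(0)\|+\|w\|_{L^2(0,\delta;Y)}\le CN$, and \eqref{eq:early} completes the proof.
\end{proof}

\subsection{The controllability theorem}

\begin{theorem}[Delay and memory-type null controllability]\label{thm:main}
Let $n\ge1$ and let $R\subset\Tb\times\Tb$ be closed. Suppose that Assumption~\ref{ass:region} and condition \textup{(G)} hold. Then there is $\eta>0$ with the following property.

Let $\Ad\in\mathcal L(Y)$ be supported in $R_\eta$, and let $\M,\Mt$ satisfy Assumption~\ref{ass:kernels}. For all $y_0\in Y$ and $\phi\in L^2(-h,0;Y)$ there is a control $u$, vanishing on $F_\eta$ and satisfying \eqref{eq:cost}, such that the solution of \eqref{eq:state} satisfies \eqref{eq:target}. Continued without control, this solution vanishes for all $t\ge T$.
\end{theorem}

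\begin{proof}
If $\Mt\notin\mathcal E$, combine Corollary~\ref{cor:obs} with Proposition~\ref{prop:dual}. If $\Mt\in\mathcal E$, apply the first case with the terminal kernel $e^{t^2}$. The proof of Proposition~\ref{prop:dual} shows that the resulting control cancels $\int_0^Tb(T-s)y(s)\,ds$ for every $b\in\mathcal E$, in particular for $b=\Mt$.
\end{proof}

\section{Necessity of the Geometric Condition}\label{sec:nec}

We now construct a system for which each of the three rules really forces the state to vanish.

\begin{theorem}\label{thm:nec}
Let $n\ge2$ and let $R$ be closed. Suppose that Assumption~\ref{ass:region} holds and that \textup{(G)} fails. For every $\eta>0$ there are a compact operator $\Ad$ supported in $R_\eta$, a function $\alpha\in L^\infty(\Theta)$ and data $(y_0,\phi)$ with the following property. For $\M(t,x)=\alpha(x)e^{-t}$ and $\Mt(t)=e^{-t}$, no control $u\in L^2(Q)$ vanishing on $F_\eta$ achieves \eqref{eq:target}.
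\end{theorem}

\begin{proof}
Put $\eps=\eta/2$.

\medskip
\noindent\textbf{Step 1: The system.}
Choose disjoint closed Euclidean balls $B_1,\dots,B_N\subset\Theta$ such that every $B(x,\eps)$, $x\in\Tb$, contains one of them. In each $B_i$ choose disjoint open balls $B_{i0},\dots,B_{iN}$. In each $B_{ij}$ choose a set $C_{ij}$ that is a product of $n$ Cantor sets of positive measure. The union $\mathcal C$ of all the $C_{ij}$ is compact and totally disconnected.

For $1\le i,j\le N$, let $V_{ij}:L^2(B_j)\to L^2(C_{ij})\subset Y$ be compact and injective. Define
\[
\Ad f=\sum_{B_j\times B_i\subset R_\eta}V_{ij}(f|_{B_j}),\qquad \alpha=\sum_{i=1}^N\chi_{C_{i0}} .
\]
Then $\supp\Ad\subset R_\eta$. Take $\phi\equiv1$. Take $y_0\in Y$ such that $y_0\notin L^p(C_{i0})$ for all $i$ and all $p>2$.

Suppose a control vanishing on $F_\eta$ achieves \eqref{eq:target}. Extend $y$ and $u$ by zero for $t>T$, and set $Z(t)=\int_0^te^{s-t}y(s)\,ds$. By \eqref{eq:target},
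\begin{equation}\label{eq:ext}
y_t-\Delta y=\Ad y(t-h)+\alpha Z+u\qquad\text{in }(0,\infty)\times\Theta .
\end{equation}
The first two terms on the right vanish outside $\mathcal C$. Let
\[
\mathcal N=\big\{(t,x)\in F_\eps:\ t\ge0\text{ and }y=0\text{ on }[t,t+\eps]\times B(x,\eps)\big\}.
\]
This set contains $[T,\infty)\times\Tb$. We show that it obeys the three rules. Note that $u=0$ on $[t,t+\eps]\times B(x,\eps)$ whenever $(t,x)\in F_\eps$.

\medskip
\noindent\textbf{Step 2: The diffusion rule.}
Let $V\subset\Tb$ be open and connected, and let $I\subset(0,\infty)$ be an open interval with $u=0$ on $I\times V$. We claim:
\begin{equation}\label{eq:horiz}
y=0\text{ on }I\times V'\text{ for some nonempty open }V'\subset V\quad\Longrightarrow\quad y=0\text{ on }I\times V .
\end{equation}
Since $\partial\Theta$ is smooth, $V\cap\Theta$ is connected. A connected open subset of $\R^n$ is not disconnected by a set of topological dimension at most $n-2$ \cite[Chapter IV]{HW}. As $\mathcal C$ has dimension zero and $n\ge2$, the open set $(V\cap\Theta)\setminus\mathcal C$ is connected. It meets $V'$. On it $y$ solves the heat equation, so $y$ is analytic in $x$ and vanishes there.

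For a.e. $t$, the function $y(t)\in H^1(\Theta)$ is absolutely continuous on almost every line parallel to the first axis. The set $\mathcal C$ meets each such line in a nowhere dense set. Hence $y(t)=0$ a.e. in $V$, which proves \eqref{eq:horiz}.

Rule (R1) follows by taking for $V$ the union of the balls $B(x,\eps)$ over a component of $F_\eps(t)$.

\medskip
\noindent\textbf{Step 3: The delay rule.}
Let $(t+h,x')\in\mathcal N$, $(x,x')\in R_\eps$ and $(t,x)\in F_\eps$. Choose $B_j\subset B(x,\eps)$ and $B_i\subset B(x',\eps)$. Then $B_j\times B_i\subset R_\eta$. Restricting \eqref{eq:ext} to $(t+h,t+h+\eps)\times B_{ij}$ gives $V_{ij}(y(s)|_{B_j})=0$ for a.e. $s\in(t,t+\eps)$. So $y=0$ on $(t,t+\eps)\times B_j$. Since $t\ge-h$ and $\phi\equiv1$, this forces $t\ge0$. By \eqref{eq:horiz}, $(t,x)\in\mathcal N$.

\medskip
\noindent\textbf{Step 4: The memory rule.}
Let $[t_1,t_2]\times\{x\}\subset F_\eps$ with $(t_2,x)\in\mathcal N$. Suppose that $(t_1,x)\in\mathcal N$ or that $t_1=0$; the second case is needed in Step 5. Choose $B_i\subset B(x,\eps)$, and write $B=B_{i0}$ and $E=C_{i0}$. On $(t_1,t_2+\eps)\times B$,
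\[
(e^ty)_t-(\Delta+1)(e^ty)=\chi_Ee^tZ,\qquad (e^tZ)_t=e^ty .
\]
The first equation and the definition of $\mathcal N$, or the identity $Z(0)=0$, show that $\chi_EZ$ vanishes at $t_1$ and $t_2$. Define
\[
a_k=\int_{t_1}^{t_2}t^ke^ty\,dt\in H^1_0(\Theta),\qquad c_k=\chi_E\int_{t_1}^{t_2}t^ke^tZ\,dt,\qquad a_{-1}=c_{-1}=0 .
\]
Integration by parts gives, for $k\ge0$,
\begin{equation}\label{eq:mom}
a_k=-kc_{k-1}\ \text{ on }E,\qquad
-(\Delta+1)a_k=c_k+ka_{k-1}+t_1^ke^{t_1}y(t_1)\ \text{ in }B .
\end{equation}
In particular $a_k\in H^2_{\rm loc}(B)$. Therefore $\Delta a_k=0$ a.e. on the subset of $B$ where $a_k=0$.

Let $(t_1,x)\in\mathcal N$, so that $y(t_1)=0$ in $B$. Suppose $a_{k-1}=c_{k-1}=0$ in $B$. Then $a_k=0$ on $E$, so the second identity in \eqref{eq:mom} gives $c_k=0$ on $E$, hence everywhere. Thus $(\Delta+1)a_k=0$ in $B$. Being analytic and zero on a set of positive measure, $a_k$ vanishes in $B$.

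By induction all the moments $a_k$ vanish in $B$, so $y=0$ on $(t_1,t_2+\eps)\times B$. By \eqref{eq:horiz}, the whole segment lies in $\mathcal N$. This is (R3).

\medskip
\noindent\textbf{Step 5: Contradiction.}
We have shown that $S_\eps\subset\mathcal N$. Since (G) fails, there is $(t_2,x)\in\mathcal N$ with $[0,t_2]\times\{x\}\subset F_\eps$. Use \eqref{eq:mom} with $t_1=0$. For $k=0$ it gives $a_0=0$ on $E$, and then $c_0=-y_0$ on $E$. For $k=1$ it gives $a_1=y_0$ on $E$. But $a_1\in H_0^1(\Theta)\subset L^p(\Theta)$ for some $p>2$. This contradicts the choice of $y_0$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:nec} together give the following characterization.

\begin{corollary}\label{cor:iff}
Let $n\ge2$, let $R$ be closed, and let Assumption~\ref{ass:region} hold. The following are equivalent.
\begin{itemize}
\item[(a)] Condition \textup{(G)} holds.
\item[(b)] For some $\eta>0$, system \eqref{eq:state} is delay and memory-type null controllable by controls vanishing on $F_\eta$, for every $\Ad\in\mathcal L(Y)$ supported in $R_\eta$ and all kernels satisfying Assumption~\ref{ass:kernels}.
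\end{itemize}
\end{corollary}

\section{Applications}\label{sec:app}

\subsection{A travelling slab}

The following obstruction holds in every dimension and needs no margin on the control region.

\begin{lemma}\label{lem:chain}
Let $\M\in\mathcal E$ be independent of $x$. Let $t_k=t_0+kh$, with $t_0\in(-h,0)$ and $t_N\in(T-h,T)$. Let $x^0,\dots,x^{N+1}\in\Theta$ satisfy $(t_k,x^k)\notin\overline{\mathcal O}$ for $1\le k\le N$. Suppose that, for some $r>0$ and all $f\in Y$,
\[
(\Ad f)(x^{k+1}+\xi)=f(x^k+\xi)\qquad\text{for a.e. }|\xi|<r,\quad 0\le k\le N .
\]
Then there is a history $\phi$ for which no $u\in L^2(Q)$ gives $\Ad y=0$ on $(T-h,T)$.
\end{lemma}

\begin{proof}
Let $\Pi\ne0$ be a polynomial with $\Pi(\partial_t)\M=0$. Iterating $(\M*y)_t=\M(0)y+\M'*y$ gives $\Pi(\partial_t)(\M*y)=\Pi_1(\partial_t)y$ in $Q$, for some polynomial $\Pi_1$.

Put $y^k(s,\xi)=y(t_k+s,x^k+\xi)$ for small $|s|$ and $|\xi|$. Put $\mathcal D=\Pi(\partial_s)(\partial_s-\Delta_\xi)-\Pi_1(\partial_s)$. The equation gives $\mathcal Dy^k=\Pi(\partial_s)y^{k-1}$ for $1\le k\le N$. If $\Ad y=0$ on $(T-h,T)$, then $y^N=0$, so
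\[
\Pi(\partial_s)^Ny^0=\mathcal D^Ny^N=0 .
\]
Since $y^0$ is a restriction of $\phi$, we can choose $\phi$ so that this fails.
\end{proof}

Suppose that the coordinate $x_1$ ranges over $[0,L]$ on $\Tb$. For $c,W>0$ let
\begin{equation}\label{eq:slab}
\varpi(t)=\{x\in\Tb:\ ct-W<x_1<ct\},\qquad T=(L+W)/c>h .
\end{equation}
For $0\le\rho\le L$, we say that $\Ad$ has \emph{reach $\rho$} if it is supported in
\[
R=\{(x,x'):x_1-x_1'\le\rho\}.
\]
Multiplication by any function in $L^\infty(\Theta)$ has reach $0$. A bounded integral operator whose kernel vanishes for $|x-x'|>\rho$ has reach $\rho$. Every bounded operator has reach $L$.

\begin{corollary}\label{cor:slab}
Let $n\ge1$ and $0\le\rho\le L$, and let the region be \eqref{eq:slab}.
\begin{itemize}
\item[(a)] If $W>ch+\rho$, then \eqref{eq:state} is delay and memory-type null controllable for every bounded $\Ad$ of reach $\rho$ and all kernels satisfying Assumption~\ref{ass:kernels}.
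\item[(b)] If $W<ch+\rho$, there is a bounded $\Ad$ of reach $\rho$ for which this property fails for every space-independent exponential polynomial $\M$ and every $\Mt$. If $W<ch$, one can take $\Ad=I$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\ell(t,x)=ct-x_1$, so that $F=\{\ell\le0\}\cup\{\ell\ge W\}$.

(a) Put $\gamma=(c+1)\eps$, with $\eps$ so small that $2\gamma+2\eps<W-ch-\rho$. Then $F_\eps$ lies in the disjoint union of $\{\ell<\gamma\}$ and $\{\ell>W-\gamma\}$. The set $S=F_\eps\cap\{\ell>W-\gamma\}$ contains $[T,\infty)\times\Tb$. It obeys (R1) and (R3) by connectedness. In the situation of (R2),
\[
\ell(t,x)=\ell(t+h,x')-ch-(x_1-x_1')>W-\gamma-ch-\rho-2\eps>\gamma,
\]
so $(t,x)\in S$. Hence $S_\eps\subset S$. Every backward half-line from a point of $S$ crosses $\{\ell=W/2\}$, which is disjoint from $F_\eps$. So (G) holds and Theorem~\ref{thm:main} applies.

(b) If $W<ch$, take any $x=x'\in\Theta$. Otherwise $\rho>0$, and we take $x,x'\in\Theta$ with $W-ch<x_1-x_1'<\rho$. In both cases there is $t_*$ with $\ell(t_*,x)<0$ and $\ell(t_*+h,x')>W$. We may assume that $t_*+h\mathbb Z$ contains neither $0$ nor $T$. Index this progression as in Lemma~\ref{lem:chain}. Put $x^k=x$ if $t_k\le t_*$, and $x^k=x'$ otherwise. Then $(t_k,x^k)\notin\overline{\mathcal O}$ for all $k$.

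In the first case the lemma applies with $\Ad=I$. In the second, move the $x^k$ slightly so that they are distinct, and set
\[
\Ad f=\sum_{k=0}^N\chi_{\{|\cdot-x^{k+1}|<r\}}\,f(\cdot-x^{k+1}+x^k).
\]
For small $r$ this operator has reach $\rho$ and satisfies the hypothesis of the lemma.
\end{proof}

\begin{remark}\label{rem:false}
Let $\Theta=(0,L)$ and $W<\min(L,ch)$. On a slightly shorter time interval, the slab satisfies the geometric assumption of \cite{CRZ,JG}. The proof of (b) still applies with $\Ad=I$, so that assumption alone does not give controllability.

Lemma~\ref{lem:chain} also applies to the configuration computed in \cite[Section 4]{JG}. There $\Theta=(0,\pi)$, $\Ad=I$, $h=0.1$, $T=1$ and $\varpi(t)=(\pi t/2,\pi(t+1)/2)$. Take $t_0=-0.05$ and $x^k=0.01$ for all $k$. Hence some histories cannot be controlled in that configuration.
\end{remark}

\subsection{Other control regions}

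\noindent\emph{A localized delay.}
Let $R=V\times V$ with $V\subset\Tb$ compact. Suppose that every point of $\Tb$ lies in some $\varpi(t)$. Suppose also that $\varpi(t)$ contains a fixed neighborhood of $V$ for $T_1<t<T$, where $0\le T_1<T-h$. For small $\eps$, the set $(T-\eps,\infty)\times\Tb$ obeys the three rules. By compactness, for small $\eps$ every $x$ has a time $t\le T-\eps$ with $d(t,x)\ge\eps$. So (G) holds. Here the region need not separate the domain: it may be a ball, slightly larger than $V$, that visits every point and then stops on $V$.

\medskip
\noindent\emph{A delay acting everywhere.}
Let $R$ contain the diagonal. Suppose that $F(t)$ is connected and meets $F(t+h)$ for all $t$. Rules (R1) and (R2) give $F(T-kh)\subset S_\eps(T-kh)$ for all $k\ge0$. So (G) fails, however fast the region moves and however large $T$ is.

\medskip
\noindent\emph{The memory rule is not redundant.}
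Let $h=1$, $T=4$, and let $R$ be the diagonal. Let $\mathcal O$ be the complement in $(0,T)\times\Tb$ of $E\times\{x_0\}$, where
\[
E=\{\tfrac12\}\cup[\tfrac54,\tfrac74]\cup\{\tfrac94,\tfrac{11}4,\tfrac{13}4,\tfrac{15}4\}.
\]
For small $\eps$, rules (R1) and (R2) reach the times $\frac54$ and $\frac74$ but no time below $1$. Rule (R3) then adds $(\frac32,x_0)$, and (R2) adds $(\frac12,x_0)$ and $(-\frac12,x_0)$. So (G) fails only through the interaction of delay and memory.

\section{Conclusion}\label{sec:concl}

For open, never empty control regions and kernels satisfying Assumption~\ref{ass:kernels}, condition (G) gives delay and memory-type null controllability for every bounded delay operator with the prescribed support. For $n\ge2$ it characterizes controllability of this class, with a small margin on the region and the support.

Three questions are left open. The proof of Theorem~\ref{thm:nec} uses $n\ge2$, so the exact condition for general regions in dimension one is not determined here. It also uses a space-dependent memory coefficient, and the exact condition for space-independent kernels could be weaker, although Corollary~\ref{cor:slab} shows that the threshold for slabs is the same. Finally, we have not decided the critical width $W=ch+\rho$.

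\end{document}
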